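# A Short Proof of the Backtracking Separation between RLVR and SFT

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei and Kim (2026) separate reinforcement learning with verifiable rewards (RLVR) from supervised fine-tuning (SFT) on a pathfinding task. RLVR learns to back out of dead ends, while a model fine-tuned on shortest paths needs exponentially many steps to do so. We give a short, self-contained proof of this result, including the convergence of both training procedures. The separation follows from a one-line recursion for the time spent in a wrong branch. Convergence of RLVR follows from one inequality, which bounds the excess hitting time in terms of its gradient. We never solve a Bellman system or determine the sign of a partial derivative. The argument also gives exact inference times and applies to every symmetric initialization of RLVR.

## 1 Introduction

A language model that reasons step by step will sometimes take a wrong turn, and the cost of its answer then depends on how quickly it retreats. SFT on correct solutions never shows the model a wrong turn. RLVR trains on the model's own rollouts, mistakes included.

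Wei and Kim (2026) made this contrast precise on a graph with $W$ branches, each containing $K$ bundles of $L$ parallel edges. Their main theorem says that the RLVR model finds a target in $\Theta(WK)$ expected steps, whereas the SFT model pays a factor $L^K$ in place of $K$.

Most of their work goes into identifying the policy that RLVR learns. The difficulty is that some backtracking probabilities initially move the wrong way. Their proof derives closed forms for all partial derivatives with the help of computer algebra and verifies them in six lemmas. It then follows the signs of these derivatives through two phases of training, first for $L=1$ and then in general. This raises a question:

> *Can one show that RLVR learns to backtrack without knowing which way any single logit moves?*

**Our contributions.** We show that one can, by tracking only the objective.

- We prove that the normalized excess hitting time $E$ satisfies $\|\nabla E\|_1\ge E/(1+E)$ at every symmetric policy. Convergence of RLVR follows by one integration, for all $L$ at once.
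- We compute both inference times exactly, for every target, from one recursion. The SFT cost has order $WL^K(1+1/L)^{2K}$. This is the order $WL^K$ stated by Wei and Kim when $K=O(L)$, and it is larger otherwise.
- We obtain their SFT and distillation theorems from a standard convexity estimate.

The inequality comes from testing the gradient in a single direction: make each state more likely to keep going, at a rate proportional to how often it is visited. Complete proofs are in Appendices A–D, and they use no result of Wei and Kim.

## 2 Related Work

**Backtracking and post-training.** The model and the separation are due to Wei and Kim (2026), whose proof is the only earlier one we know. We borrow their device of viewing a branch as a path, and our weights $w_j$ are proportional to their off-target visit counts. In other models, Yang et al. (2026) and Ma and Sojoudi (2026) study how transformers learn to search, and Hou et al. (2026) compare the generalization of RL and SFT.

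**Gradient domination.** Deducing convergence from a lower bound on the gradient goes back to Polyak (1963) and Łojasiewicz (1963). Karimi et al. (2016) apply the idea to sign-based descent. Agarwal et al. (2021), Mei et al. (2020) and Bhandari and Russo (2024) prove such bounds for policy gradient in Markov decision processes. Here the policy cannot see the target, so the problem is partially observed (see Müller and Montúfar, 2022) and the tabular bounds do not apply. We follow the same general strategy. The new ingredient is the deformation that proves Lemma 2.

**Persistent random walks.** On each branch the policy is a persistent random walk with site-dependent transmission probabilities, as in Szász and Tóth (1984). We compute its hitting times by the excursion decomposition familiar from birth-and-death chains (Levin and Peres, 2017).

## 3 Problem Formulation

We recall the setting of Wei and Kim (2026).

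### 3.1 The pathfinding task

Fix $W\ge2$ and $K,L\ge1$, and put $n=2K+1$. A directed edge leads from a source $s_0$ to a fork $f$, where $W$ branches begin. The nodes of a branch are $z_0=f,z_1,\dots,z_n$. We call $j$ the *depth* of $z_j$, and $z_n$ the *leaf*. The *link* $j$ joins $z_{j-1}$ to $z_j$. It is one undirected edge if $j$ is odd, and $L$ parallel edges if $j$ is even.

The task is to reach a target node of depth $m\ge1$. The cases left out admit no separation: $s_0$ and $f$ are reached at once, and for $W=1$ the SFT model walks straight to the target.

### 3.2 Pretraining

A state is an edge with a direction of travel. Its valid successors are the states that leave its head. The policy $\pi_\Theta(\cdot\mid s)$ is the softmax of the logits $\Theta_{s,a}$ over the valid successors $a$, and it does not depend on the target. A rollout starts in the state $s_0\to f$, and its length is its number of transitions. The pretrained model has all these logits equal to $0$.

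### 3.3 Post-training

Both methods start from the pretrained model and draw the target $x$ uniformly from the leaves. States with head $f$ always choose uniformly among the $W$ branches. At a leaf other than the target, the walk must turn around.

**SFT.** Let $\mathcal D_x$ be any fully supported distribution on shortest paths from $s_0$ to $x$. SFT is gradient flow on

$$\mathbb E_x\,\mathbb E_{y\sim\mathcal D_x}\Big[-\sum_i\log\pi_\Theta(y_{i+1}\mid y_i)\Big].\tag{1}$$

**RLVR.** A rollout $y$ stops on reaching $x$ and earns $\mathbf 1\{y\text{ hits }x\}-\beta|y|$, where $\beta>0$. With finite logits the target is reached almost surely. The expected reward is therefore $J=1-\beta H$, where $H$ is the expected length. RLVR is the sign gradient flow

$$\dot\Theta_{s,a}=\operatorname{sgn}\big(\partial J/\partial\Theta_{s,a}\big).\tag{2}$$

## 4 Main Results

### 4.1 Notation

A policy has *profile* $(p,q)$ if, on every branch and for $1\le j<n$:

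- on arriving at $z_j$ from $z_{j-1}$, it continues outward with probability $p_j$;
- on arriving at $z_j$ from $z_{j+1}$, it continues inward with probability $q_j$.

The parameters of Wei and Kim are $(a_j,b_j,c_j,d_j)=(p_{2j},q_{2j},p_{2j-1},q_{2j-1})$. The pretrained profile is

$$(p_j,q_j)=\Big(\tfrac L{L+1},\tfrac1{L+1}\Big)\ \text{ for odd }j,\qquad (p_j,q_j)=\Big(\tfrac1{L+1},\tfrac L{L+1}\Big)\ \text{ for even }j.\tag{3}$$

Group the pairs $(s,a)$ into *classes* by the depth of the head of $s$ and the directions of $s$ and $a$. Call $\Theta$ *symmetric* if it is constant on each class. The objective $J$ is unchanged if we permute the branches, or the parallel states with a given tail and head. These permutations act transitively on each class. Hence, at a symmetric $\Theta$, the partial derivatives of $J$ are also constant on each class.

As Wei and Kim do, we consider (2) on symmetric logits. A *solution* is a locally absolutely continuous curve of symmetric logits that satisfies (2) at almost every time. We allow $\operatorname{sgn}(0)$ to be any value in $[-1,1]$, so our results cover the convention $\operatorname{sgn}(0)=0$ as well as sliding solutions. Solutions exist for all $t\ge0$, as they do for any bounded, upper semicontinuous differential inclusion with nonempty compact convex values (Filippov, 1988).

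Finally, define the *excess hitting time*

$$E=\frac{H-(2W-1)n}{2(W-1)}.$$

### 4.2 The Model Learned by SFT

**Theorem 1.** *Under SFT, each outward state whose head has depth $1,\dots,n-1$ continues outward with probability tending to $1$. The logits of inward states never change. Thus the limiting profile has $p_j=1$, with $q_j$ as in (3).*

### 4.3 The Model Learned by RLVR

**Theorem 2.** *Let a solution of (2) start from any finite symmetric logits, with excess $E_0$. Then for all $j$ and all $t\ge0$,*

$$\max\{1-p_j(t),\,1-q_j(t)\}\le E(t)\le E_0\,e^{E_0-2t}.$$

*From the pretrained model, for any $\kappa\in(0,1)$, all $p_j$ and $q_j$ are at least $1-\kappa$ once $t\ge18K^2L+\frac12\log(1/\kappa)$.*

This contains Theorem 3 of Wei and Kim, which asserts that any accuracy is reached in finite time. Their appendix arrives at a smaller additive term than our $18K^2L$. That estimate is not part of their theorem, and we do not reprove it.

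### 4.4 Separation at Inference Time

**Theorem 3 (Main theorem).** *Let the target be any node of depth $m\ge1$, and put $\gamma=(L+1)^2/L$. The limiting policies of RLVR and SFT reach it in expected times*

$$T_{\rm RLVR}=m+2(W-1)(2K+1)=\Theta(WK),$$

$$T_{\rm SFT}=m+2(W-1)\Big(\gamma^K+(L+2)\frac{\gamma^K-1}{\gamma-1}\Big)=\Theta(W\gamma^K),$$

*with absolute implied constants. In particular, $T_{\rm SFT}=\Omega(WL^K)$ always, and $T_{\rm SFT}=\Theta(WL^K)$ exactly when $K=O(L)$. The expected hitting times during training converge to these values.*

Theorem 4 of Wei and Kim gives the SFT cost as $\Theta(WL^K)$. Their proof, in which the ratio $\gamma$ also appears, establishes the lower bound. The exact formula shows that the matching upper bound needs $K=O(L)$. Outside that range the separation is stronger than they state.

### 4.5 Distillation

**Theorem 4.** *Replace $\mathcal D_x$ in (1) by the law of rollouts of the limiting RLVR policy. Then gradient flow from the pretrained model converges to that policy, and its expected hitting time tends to $T_{\rm RLVR}$.*

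## 5 Overview of Proofs

### 5.1 SFT Training

The loss (1) is a sum of convex functions, one for each state. States that occur in the data learn their conditional distributions, and the other states receive no gradient. Shortest paths contain no inward state.

### 5.2 RLVR Training

We start from the cost of a wrong turn.

**Lemma 1.** *For a profile with all $p_j,q_j>0$, a visit to a non-target branch, from leaving $f$ until returning to $f$, has expected length*

$$A=2\sum_{j=1}^n\ \prod_{i<j}\frac{p_i}{q_i}.$$

The same reasoning gives a short formula for $H$. On symmetric policies, it shows that $E$ is a smooth function of the log-odds

$$\theta_j^+=\log\frac{p_j}{1-p_j},\qquad\theta_j^-=\log\frac{q_j}{1-q_j}.$$

One directional derivative of that formula yields the key estimate.

**Lemma 2.** *For every profile with all $p_j,q_j\in(0,1)$, we have $E>0$ and*

$$p_j,q_j\ge\frac1{1+E},\qquad\|\nabla_\theta E\|_1\ge\frac E{1+E}.$$

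Sign gradient flow decreases $E$ at rate $2\|\nabla_\theta E\|_1$, whatever the individual signs are. Theorem 2 follows.

### 5.3 Inference Time Separation

Neither limiting policy turns around on its way to a leaf. Each therefore visits $W-1$ wrong branches on average and then walks straight to the target. The cost is $m+(W-1)A$, which Lemma 1 evaluates.

## 6 Conclusion

The separation between RLVR and SFT in this model rests on an excursion count and a gradient inequality. The inequality concerns the objective alone, so the early decrease of some backtracking probabilities needs no analysis. Our argument does use the symmetry between branches, and we leave open what RLVR learns on branches of unequal length.

## Appendix A: Supervised Fine-Tuning

Let $\nu_s$ be the expected number of transitions out of $s$ in a training path. When $\nu_s>0$, define $\mu(a\mid s)$ so that $\nu_s\mu(a\mid s)$ is the expected number of transitions from $s$ to $a$.

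**Lemma 3.** *Suppose all $\nu_s$ are finite. Under gradient flow on (1), the logits of $s$ are constant if $\nu_s=0$, and $\pi_\Theta(\cdot\mid s)\to\mu(\cdot\mid s)$ if $\nu_s>0$.*

*Proof.* The row $u=\Theta_{s,\cdot}$ does not enter (1) if $\nu_s=0$. Otherwise it enters, up to an additive constant, only through

$$\ell(u)=\nu_s\,\mathrm{KL}\big(\mu(\cdot\mid s)\,\|\,\mathrm{softmax}(u)\big).$$

This function is convex with infimum $0$. For any fixed $\xi$, convexity gives

$$\tfrac{d}{dt}\tfrac12\|u-\xi\|^2=\langle\nabla\ell(u),\xi-u\rangle\le\ell(\xi)-\ell(u).$$

Since $u(0)=0$ and $\ell(u(t))$ is nonincreasing, integration gives $\ell(u(t))\le\ell(\xi)+\|\xi\|^2/(2t)$. Hence $\ell(u(t))\to0$, and Pinsker's inequality gives the claim. ∎

*Proof of Theorem 1.* Inward states have $\nu_s=0$. An outward state whose head is not a leaf has $\nu_s>0$ by full support, and $\mu(\cdot\mid s)$ is supported on outward states. Apply Lemma 3. ∎

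## Appendix B: RLVR

### B.1 The hitting time

Fix a profile with all $p_j,q_j>0$, identify parallel edges, and let the walk run without stopping. After its first step it is a finite irreducible Markov chain, so all means below are finite.

A *trip* over a link starts by crossing the link and ends on first crossing it back. Let $A_j$ and $B_j$ be the mean lengths of trips over link $j$ that start outward and inward, respectively. Trips of a given kind always end in the same state. The decision to make another one is therefore independent of the lengths of the earlier ones, and we may multiply mean counts by mean lengths.

*Proof of Lemma 1.* We have $A_n=2$. For $j<n$, an outward trip over link $j$ consists of its two crossings and some outward trips over link $j+1$. There is at least one of these with probability $p_j$, and each is the last with probability $q_j$. Their mean number is $p_j/q_j$, so

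$$A_j=2+\frac{p_j}{q_j}A_{j+1}.\tag{4}$$

Unrolling this recursion gives the formula for $A=A_1$. ∎

Now choose positive *weights* $w_1,\dots,w_n$ and $v_1,\dots,v_{n-1}$ such that

$$p_j=\frac{v_j}{w_j},\qquad q_j=\frac{v_j}{w_{j+1}}.\tag{5}$$

Any $w_1>0$ determines $v_1,w_2,v_2,\dots$ in turn, so the weights exist and are unique up to a common factor. For $1\le j<n$, put

$$\rho_j=\frac1{v_j}-\frac1{w_j},\qquad\sigma_j=\frac1{v_j}-\frac1{w_{j+1}}.$$

The odds of turning around are then

$$\frac{1-p_j}{p_j}=w_j\rho_j,\qquad\frac{1-q_j}{q_j}=w_{j+1}\sigma_j.\tag{6}$$

**Lemma 4.** *Let*

$$S=\sum_{j=1}^nw_j,\qquad R=\frac1{w_1}+\sum_{j=1}^{n-1}\rho_j,\qquad Q=\sum_{1\le i\le j<n}w_i\rho_j.$$

*Then $H=n+2(W-1)SR+2Q$. Equivalently,*

$$E=SR-n+\frac Q{W-1}.\tag{7}$$

*Proof.* Since $p_j/q_j=w_{j+1}/w_j$, Lemma 1 reads $A=2S/w_1$. From the fork, the walk makes on average $W-1$ visits to other branches before entering a given one. Hence $B_1=2+(W-1)A$. The argument for (4), with directions reversed, gives $B_{j+1}=2+(q_j/p_j)B_j$. This says that $w_{j+1}B_{j+1}=2w_{j+1}+w_jB_j$, so

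$$w_jB_j=2(W-1)S+2\sum_{i\le j}w_i.$$

The walk reaches $z_1$ on the target branch in mean time $1+(W-1)A$. When it first arrives at $z_j$, it is moving outward. It then makes on average $(1-p_j)/p_j=w_j\rho_j$ inward trips over link $j$ before stepping to $z_{j+1}$. Therefore

$$H=1+\frac{2(W-1)S}{w_1}+\sum_{j=1}^{n-1}\big(1+\rho_jw_jB_j\big)=n+2(W-1)SR+2Q.\qquad∎$$

### B.2 The gradient inequality

*Proof of Lemma 2.* By (6), all $\rho_j$ and $\sigma_j$ are positive. Scale the weights so that the smallest of the $v_j$ is $v_k=1$. Then every $w_j>1$ by (5). Regrouping the terms of $R$ gives

$$R=\frac1{v_k}+\sum_{j<k}\sigma_j+\sum_{j>k}\rho_j\ \ge\ 1.\tag{8}$$

Hence (7) gives $E\ge S-n=\sum_j(w_j-1)>0$. In particular,

$$w_j\le1+E\quad\text{for all }j.\tag{9}$$

Since $v_j\ge1$, (5) and (9) give $p_j,q_j\ge1/(1+E)$.

Next, for $0\le\varepsilon<1$, move the reciprocal of every weight toward $1$:

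$$\frac1{w_j(\varepsilon)}=\frac{1-\varepsilon}{w_j}+\varepsilon,\qquad\frac1{v_j(\varepsilon)}=\frac{1-\varepsilon}{v_j}+\varepsilon.$$

This keeps $v_k=1$ and multiplies every $\rho_j$ and $\sigma_j$ by $1-\varepsilon$. The new weights therefore define, through (5), a profile with entries in $(0,1)$. Let a prime denote the derivative at $\varepsilon=0$. Then

$$\rho_j'=-\rho_j,\qquad\sigma_j'=-\sigma_j,\qquad w_j'=-w_j(w_j-1)\le-(w_j-1)<0.$$

It follows that $S'\le-(S-n)<0$ and $Q'\le-Q$, while (8) gives $R'=-(R-1)$. Using $R\ge1$, we obtain

$$E'=S'R+SR'+\frac{Q'}{W-1}\ \le\ -(S-n)-S(R-1)-\frac Q{W-1}\ =\ -E.$$

By (6), $\theta_j^+=-\log w_j-\log\rho_j$, so $(\theta_j^+)'=(w_j-1)+1=w_j$. In the same way, $(\theta_j^-)'=w_{j+1}$. Thus $\|\theta'\|_\infty\le1+E$ by (9), and

$$E\le-E'=-\langle\nabla_\theta E,\theta'\rangle\le(1+E)\,\|\nabla_\theta E\|_1.\qquad∎$$

### B.3 Dynamics

*Proof of Theorem 2.* Logits move at speed at most $1$, so they stay finite and Lemma 2 applies at all times.

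Up to an additive constant, each coordinate $\theta_i$ of $\theta$ is the logit of a continuing class minus the logit of the corresponding reversing class. By the chain rule, the partial derivatives of $J$ sum to $\partial J/\partial\theta_i$ over the first class and to $-\partial J/\partial\theta_i$ over the second. They are constant on each class, and $J$ is a decreasing affine function of $E$. So (2) gives $\dot\theta_i=-2\operatorname{sgn}(\partial E/\partial\theta_i)$ whenever this derivative is nonzero. The other coordinates contribute nothing to $\dot E$. Hence, for almost every $t$,

$$\dot E=-2\|\nabla_\theta E\|_1\le-\frac{2E}{1+E},\qquad\text{so}\qquad\frac d{dt}\big(E+\log E\big)\le-2.$$

Integrating gives $E(t)\le E_0e^{E_0-2t}$. Lemma 2 also gives $1-p_j\le E$ and $1-q_j\le E$.

For the pretrained profile (3), we may take all $v_j=L/(L+1)$, with $w_j=1$ for odd $j$ and $w_j=L$ for even $j$. Then $S=1+K+KL\le3KL$ and $R=1+K+K/L\le3K$. Since $Q\le SR$, (7) gives $E_0\le2SR\le18K^2L$. The stated time now follows from $E(t)\le e^{2E_0-2t}$. ∎

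## Appendix C: Inference Time Separation

*Proof of Theorem 3.* By Theorems 1 and 2, both limiting policies have all $p_j=1$ and all $q_j>0$. Each makes on average $W-1$ visits to wrong branches, and then reaches the target from $f$ in exactly $m$ steps. By Lemma 1, the expected time is

$$m+2(W-1)\sum_{j=1}^n\ \prod_{i<j}\frac1{q_i}.$$

For RLVR, all $n=2K+1$ terms of the sum equal $1$. For SFT, the factors $1/q_i$ alternate between $L+1$ and $(L+1)/L$, so the terms are

$$1,\quad L+1,\quad\gamma,\quad(L+1)\gamma,\quad\dots,\quad\gamma^K.$$

Their sum is $\gamma^K+(L+2)(\gamma^K-1)/(\gamma-1)$. This proves both formulas.

The last sum lies between $\gamma^K$ and $3\gamma^K$, because $L+2\le2(\gamma-1)$. Also $m\le2K+1\le4^K\le\gamma^K$. Hence $T_{\rm SFT}=\Theta(W\gamma^K)$. The comparison with $WL^K$ follows from

$$e^{K/L}\le\frac{\gamma^K}{L^K}=\Big(1+\frac1L\Big)^{2K}\le e^{2K/L}.$$

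Finally, expected hitting times are entries of $(I-P)^{-1}\mathbf 1$, where $P$ is the transition matrix restricted to states whose head is not the target. Under either limiting policy the target is reachable from every state, so $I-P$ is invertible there. By continuity, the hitting times during training converge to the values above. ∎

## Appendix D: Distillation

*Proof of Theorem 4.* The teacher's rollouts have finite expected length by Theorem 3, so all $\nu_s$ are finite. Since $W\ge2$, any given branch is entered as a wrong branch with positive probability. The teacher then traverses it in both directions and chooses uniformly among parallel edges. Hence all $\nu_s$ are positive. By the Markov property, $\mu(\cdot\mid s)$ is the teacher's transition law at $s$. Lemma 3 gives convergence to the teacher, and the last paragraph of Appendix C gives convergence of the hitting time. ∎
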